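\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Ad}{\mathcal{A}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}

\title{A direct proof of the optimality conditions for the control of a
rate independent system with history variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the optimality system that Betz
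obtained by vanishing viscosity for the control of a rate independent
evolution with history-dependent dissipation. No approximating problems are
used. After a change of the control variable, the state is a running maximum
and the history appears only in the objective, where it is smooth. The
multiplier and the adjoint state are defined by the two linear equations of
the system. An additive variation gives their regularity, and a multiplicative
variation gives the complementarity conditions. The argument also shows that
the multiplier is a measure and that the adjoint state has bounded variation,
and it yields sign conditions without any restriction on the terminal state.
\end{abstract}

\noindent\textbf{Key words.} rate independence, history dependence, optimal
control, complementarity constraints, running maximum

\smallskip
\noindent\textbf{AMS subject classifications.} 34G25, 49J40, 49K21

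\section{Introduction}\label{sec:1}
We revisit the necessary conditions found by Betz \cite{betz} for the optimal
control of the rate independent evolution
\begin{equation}\label{eq:state}
-\partial_q\EE(t,q(t))\in\partial_{\dot q}\RR(\HH(q)(t),\dot q(t))
\quad\text{a.e.\ in }(0,T),\qquad q(0)=0.
\end{equation}
Here $q:[0,T]\to\R^n$ is the state and $\partial_{\dot q}$ is the convex
subdifferential in the second argument. The energy and the dissipation are
\begin{equation}\label{eq:ER}
\EE(t,q):=\frac{\alpha}{2}\|q\|_{\R^n}^2-\ell(t)\cdot q,\qquad
\RR(\zeta,\eta):=
\begin{cases}
\kappa(\zeta)\cdot\eta&\text{if }\eta\ge0,\\
\infty&\text{otherwise,}
\end{cases}
\end{equation}
with $\alpha>0$. The integral operator $\HH$ records the past of the state. In
the fatigue damage models behind \eqref{eq:state}, see \cite{aco}, the function
$\kappa$ converts this record into the current toughness of the material. The
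load $\ell$ is the control in the problem
\begin{equation}\label{eq:P}\tag{P}
\left.
\begin{aligned}
\min\quad&J(\ell,q):=j(q)+\frac12\|q(T)-q_d\|_{\R^n}^2
+\frac12\|\ell\|_{H^1(0,T;\R^n)}^2\\
\text{s.t.}\quad&\ell,q\in H_0^1(0,T;\R^n)\text{ satisfy \eqref{eq:state}},
\end{aligned}
\quad\right\}
\end{equation}
where $j$ is differentiable and $q_d\in\R^n$.

Since the state does not depend smoothly on the load, optimality systems for
rate independent problems are commonly obtained as limits of regularized ones,
see e.g.\ \cite{bk13,sww,w16}. An exception is the work of Brokate and Christof
\cite{bc} on the scalar stop operator, which has no history variable. They
prove strong stationarity, with an adjoint state of bounded variation, by means
of directional derivatives and Kurzweil--Stieltjes integration.

For \eqref{eq:P}, the main result of \cite{betz}, Theorem~3.8 there, provides
an adjoint state in $L^\infty$ and a multiplier in $W^{-1,\infty}$ that satisfy
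an adjoint equation, a gradient equation and two complementarity conditions.
The only earlier proof we know of is the original one. It shows that viscous
solutions converge strongly, approximates a local minimizer by local minimizers
of viscous control problems, derives strong stationarity for these, bounds
their multipliers uniformly and passes to a weak-$\star$ limit. It also draws
on two companion papers, for the directional differentiability of the viscous
solution map \cite{betz-visc} and for a Lipschitz estimate that is uniform in
the viscosity \cite{betz-ris}.

Our aim is to prove the same theorem without any of these steps. We take
$u:=\ell-\kappa(\HH(q))$ as the new control. The state is then the running
maximum of $u$, up to truncation and scaling, and the objective is Fr\'echet
differentiable even if $q$ is only measured in the maximum norm. It remains to
compare the minimizer with two explicit families of competitors. Adding an
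arbitrary function to $u$ bounds the multiplier. Multiplying the rate $\dot q$
and the slack $u-\alpha q$ by positive functions preserves admissibility and
gives both complementarity conditions. The control-to-state map is never
differentiated.

Each of these devices has a precedent. The running maximum formula is
Skorokhod's lemma \cite{sko}; it is also a standard tool for scalar hysteresis
operators \cite{bk15}. Passing to the unreflected input $u$ is familiar from
reflected differential equations \cite{ao}. Reading a multiplier off the
gradient equation and bounding it through a Lipschitz estimate is in the
tradition of Mignot \cite{mignot}, and is done at the viscous level in
\cite[Lem.~3.4, Prop.~3.6]{betz}. Varying one of two complementary variables
while the other is frozen is customary for programs with complementarity
constraints \cite{ss,w15}. Our contribution is to combine them so that they
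apply to \eqref{eq:P} itself. None of the cited results is used in the proofs.

Section~\ref{sec:2} contains three elementary lemmas on the state equation. In
section~\ref{sec:3} we prove the optimality system (Theorem~\ref{thm:main}).
What follows that proof is supplementary: Proposition~\ref{prop:const} recovers
the additional information obtained in \cite{betz} for constant $\kappa$ and
$j$, and section~\ref{sec:4} treats the sign conditions that are derived
formally in \cite[Sec.~4]{betz}.

\subsection*{Notation}
Function spaces consist of $\R^n$-valued functions on $(0,T)$, except that we
write $H_0^1(0,T)$ and $W_0^{1,1}(0,T)$ for the scalar versions. As in
\cite{betz}, the subscript $0$ means that the functions vanish at $t=0$, and
$W^{-1,\infty}$ is the dual of $W_0^{1,1}$. We equip $X:=C([0,T];\R^n)$ with
the norm $\|y\|_\infty:=\max_{i,t}|y^i(t)|$. The euclidean product is
$a\cdot b$. Products written without a dot, inequalities, maxima, absolute
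values and functions such as $\kappa$ act on vectors componentwise. The
components of a functional $\lambda$ are given by
$\dual{\lambda^i}{v}:=\dual{\lambda}{ve_i}$, where $e_i$ is the $i$-th unit
vector.

\section{The control-to-state map and the running maximum}\label{sec:2}
The following hypothesis is in force from now on. It is contained in
\cite[Assumptions~2.1 and~3.7]{betz}; the further requirement
$\kappa'\in W^{1,2}(\R)$ made there is not needed.

\begin{assumption}\label{ass:kappa}
The history operator is $\HH(y)(t):=y_0+\int_0^ty(\tau)\,d\tau$ with
$y_0\in\R^n$, and $\kappa:\R\to[0,\infty)$ is of class $C^2$ and Lipschitz
continuous with constant $L_\kappa$.
\end{assumption}

We abbreviate $K:=\kappa\circ\HH$. This operator gains one time derivative.

\begin{lemma}[Smoothness of the history term]\label{lem:K}
The map $K:X\to H^1$ is Fr\'echet differentiable. For $q,h\in X$ we have
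$K(q)(0)=\kappa(y_0)$ and
\[
K'(q)h=\kappa'(\HH(q))\int_0^{\cdot}h\,d\tau\in H_0^1.
\]
\end{lemma}

\begin{proof}
By the chain rule, $K(q)=\kappa(y_0)+\int_0^\cdot\kappa'(\HH(q))\,q\,d\tau$.
The map $\HH:X\to X$ is affine and continuous. The map $y\mapsto\kappa'(y)$ is
Fr\'echet differentiable on $X$, because $\kappa''$ is uniformly continuous on
bounded sets. Multiplication is bounded and bilinear on $X$, and integration is
bounded and linear from $X$ to $H_0^1$. Hence $K$ is Fr\'echet differentiable.
The formula follows by differentiating $K(q+sh)(t)$ in $s$ for fixed $t$.
\end{proof}

Let $\Ad$ be the set of all pairs $(u,q)\in H^1\times H_0^1$ with
$u(0)=-\kappa(y_0)$ such that $q$ and the slack $z:=u-\alpha q$ satisfy
\begin{equation}\label{eq:compl}
\dot q\ge0,\qquad z\le0,\qquad \dot q\,z=0\qquad\text{a.e.\ in }(0,T).
\end{equation}
The history of $q$ does not enter this definition.

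\begin{lemma}[Equivalent formulation]\label{lem:equiv}
Let $(u,q)\in H^1\times H_0^1$ and $\ell:=u+K(q)$. Then $(\ell,q)$ is
admissible for \eqref{eq:P} if and only if $(u,q)\in\Ad$.
\end{lemma}

\begin{proof}
The condition $\ell(0)=0$ means $u(0)=-\kappa(y_0)$. By \eqref{eq:ER}, the
inclusion \eqref{eq:state} says that $\dot q\ge0$ and that
$\ell-\alpha q-K(q)=z$ lies in the normal cone to $[0,\infty)^n$ at $\dot q$.
This is \eqref{eq:compl}.
\end{proof}

\begin{lemma}[Running maximum, cf.\ \cite{sko}]\label{lem:max}
Let $u\in H^1$ with $u(0)=-\kappa(y_0)$. There is exactly one $q$ with
$(u,q)\in\Ad$, namely
\[
q(t)=M(u)(t):=\frac1\alpha\max\Big\{0,\max_{[0,t]}u\Big\}.
\]
Moreover, for all $u_1,u_2\in X$ and $t\in[0,T]$,
\begin{equation}\label{eq:lip}
|M(u_1)(t)-M(u_2)(t)|\le\frac1\alpha\max_{[0,t]}|u_1-u_2|.
\end{equation}
\end{lemma}

\begin{proof}
Estimate \eqref{eq:lip} is immediate from the definition. For the rest we may
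take $n=1$. The function $q:=M(u)$ is nondecreasing and satisfies
$u\le\alpha q$, and $q(0)=0$ because $\kappa\ge0$. For $a<b$,
\begin{equation}\label{eq:semi}
\alpha q(b)=\max\Big\{\alpha q(a),\max_{[a,b]}u\Big\}.
\end{equation}
Since $u(a)\le\alpha q(a)$, this gives
$0\le\alpha q(b)-\alpha q(a)\le\int_a^b|\dot u|\,d\tau$, so $q\in H_0^1$. If
$u(t)<\alpha q(t)$ for some $t\in(0,T)$, choose $a<t<b$ with
$\max_{[a,b]}u<\alpha q(t)\le\alpha q(b)$. Then \eqref{eq:semi} forces
$q(a)=q(b)$, whence $\dot q(t)=0$. Thus $(u,q)\in\Ad$. If also $(u,p)\in\Ad$,
then \eqref{eq:compl} yields
\[
\frac\alpha2\frac{d}{dt}(q-p)^2=\dot q\,(u-\alpha p)+\dot p\,(u-\alpha q)\le0
\quad\text{a.e.\ in }(0,T),
\]
and so $p=q$.
\end{proof}

\begin{remark}[Control-to-state map]
By Lemmas~\ref{lem:K}--\ref{lem:max}, the states belonging to $\ell\in H_0^1$
are the fixed points in $X$ of $F(q):=M(\ell-K(q))$. From \eqref{eq:lip} we get
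$|F(q)-F(p)|(t)\le\alpha^{-1}L_\kappa\int_0^t|q-p|\,d\tau$, so an iterate of
$F$ is a contraction. Every control therefore has exactly one state, as is
known from \cite{betz-ris}. This is the only place where $L_\kappa$ is used.
\end{remark}

\section{Optimal control}\label{sec:3}
Concerning the objective we assume the following, which is implied by
\cite[Assumption~3.1]{betz}.

\begin{assumption}\label{ass:j}
The map $j:L^2\to\R$ is Fr\'echet differentiable.
\end{assumption}

As in \cite{betz}, a control $\bar\ell$ with state $\bar q$ is called locally
optimal if $J(\bar\ell,\bar q)\le J(\ell,q)$ for all admissible pairs
$(\ell,q)$ with $\|\ell-\bar\ell\|_{H^1}$ sufficiently small.

\begin{theorem}[Optimality conditions, {\cite[Thm.~3.8]{betz}}]\label{thm:main}
Under Assumptions~\ref{ass:kappa} and~\ref{ass:j}, consider a locally optimal
control $\bar\ell\in H_0^1$ of \eqref{eq:P}, its state $\bar q$ and the slack
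$\bar z:=\bar\ell-\alpha\bar q-K(\bar q)$. There is exactly one pair
$(\xi,\lambda)\in L^\infty\times W^{-1,\infty}$ with
\begin{subequations}\label{eq:os}
\begin{gather}
\begin{aligned}
&\int_0^T\xi\cdot\dot v\,dt+\alpha\dual{\lambda}{v}
+\dual{\lambda}{K'(\bar q)v}\\
&\qquad\qquad=j'(\bar q)v+(\bar q(T)-q_d)\cdot v(T)
\qquad\forall\,v\in W_0^{1,1},
\end{aligned}\label{eq:adj}\\[1mm]
\dot{\bar q}^i\,\xi^i=0\quad\text{a.e.\ in }(0,T),\quad i=1,\dots,n,
\label{eq:xi}\\[1mm]
\dual{\lambda^i}{\bar z^iv}=0\qquad\forall\,v\in W_0^{1,1}(0,T),\quad
i=1,\dots,n,\label{eq:lambda}\\[1mm]
\dual{\lambda}{v}+(\bar\ell,v)_{H^1}=0\qquad\forall\,v\in H_0^1.
\label{eq:grad}
\end{gather}
\end{subequations}
\end{theorem}

\begin{proof}
Define $\lambda\in(H_0^1)^*$ by \eqref{eq:grad}, and set
\[
m(h):=j'(\bar q)h+(\bar q(T)-q_d)\cdot h(T)-\dual{\lambda}{K'(\bar q)h},
\qquad h\in X.
\]
Let $\bar u:=\bar\ell-K(\bar q)$, so that $(\bar u,\bar q)\in\Ad$ and
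$\bar q=M(\bar u)$ by Lemmas~\ref{lem:equiv} and~\ref{lem:max}. By
Lemma~\ref{lem:K}, we have $m\in X^*$, and $(u,q)\mapsto J(u+K(q),q)$ is
Fr\'echet differentiable on $H^1\times X$. Its derivative at $(\bar u,\bar q)$
in a direction $(v,h)\in H_0^1\times X$ equals $m(h)-\dual{\lambda}{v}$.

Suppose that $(u_s,q_s)\in\Ad$ and
$\|u_s-\bar u\|_{H^1}+\|q_s-\bar q\|_\infty=O(s)$ as $s\searrow0$. Then the
pairs $(u_s+K(q_s),q_s)$ are admissible by Lemma~\ref{lem:equiv}, and their
controls tend to $\bar\ell$ in $H^1$ by Lemma~\ref{lem:K}. Local optimality
therefore gives
\begin{equation}\label{eq:basic}
\dual{\lambda}{u_s-\bar u}\le m(q_s-\bar q)+o(s).
\end{equation}
We apply this inequality to two families.

\smallskip
\emph{Step 1: additive variation.} For $v\in H_0^1$, take $u_s:=\bar u+sv$ and
$q_s:=M(u_s)$. By Lemma~\ref{lem:max}, $(u_s,q_s)\in\Ad$ and
$\|q_s-\bar q\|_\infty\le s\alpha^{-1}\|v\|_\infty$. We divide
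\eqref{eq:basic} by $s$, let $s\searrow0$, and repeat this with $-v$. The
result is
\begin{equation}\label{eq:bound}
|\dual{\lambda}{v}|\le\alpha^{-1}\|m\|_{X^*}\|v\|_\infty
\qquad\forall\,v\in H_0^1.
\end{equation}
Since $\|v\|_\infty\le\|\dot v\|_{L^1}$ and $H_0^1$ is dense in $W_0^{1,1}$,
the functional $\lambda$ has a unique extension to an element of
$W^{-1,\infty}$. Thus $m-\alpha\lambda$ is bounded on $W_0^{1,1}$. As
$v\mapsto\dot v$ is an isomorphism from $W_0^{1,1}$ onto $L^1$, there is a
unique $\xi\in L^\infty=(L^1)^*$ with
\begin{equation}\label{eq:defxi}
\int_0^T\xi\cdot\dot v\,dt=m(v)-\alpha\dual{\lambda}{v}
\qquad\forall\,v\in W_0^{1,1}.
\end{equation}
This is \eqref{eq:adj}. So \eqref{eq:adj} and \eqref{eq:grad} have exactly one
solution $(\xi,\lambda)\in L^\infty\times W^{-1,\infty}$.

\smallskip
\emph{Step 2: multiplicative variation.} Let $h,w\in H_0^1$ be such that
$q_s:=\bar q+sh$ and $z_s:=\bar z+sw$ satisfy \eqref{eq:compl} for all small
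$s>0$. Then \eqref{eq:basic} applies with
$u_s:=\alpha q_s+z_s=\bar u+s(\alpha h+w)$ and gives
$\dual{\lambda}{\alpha h+w}\le m(h)$. In view of \eqref{eq:defxi}, this reads
\begin{equation}\label{eq:vi}
\dual{\lambda}{w}\le\int_0^T\xi\cdot\dot h\,dt.
\end{equation}
For any $\varphi\in L^\infty$ and $v\in H_0^1$ we may choose
$h:=\int_0^\cdot\varphi\,\dot{\bar q}\,d\tau$ and $w:=\bar zv$. Indeed,
\[
\dot q_s=(1+s\varphi)\,\dot{\bar q},\qquad z_s=(1+sv)\,\bar z,
\]
and for small $s$ both factors are positive, so \eqref{eq:compl} is preserved.
With $v=0$ and $\varphi=-\operatorname{sign}\xi$, inequality \eqref{eq:vi}
becomes $\int_0^T|\xi|\cdot\dot{\bar q}\,dt\le0$. Since $\dot{\bar q}\ge0$,
this proves \eqref{eq:xi}. With $\varphi=0$ and $\pm v$, it gives
$\dual{\lambda}{\bar zv}=0$ for all $v\in H_0^1$. Multiplication by
$\bar z\in H^1$ is continuous on $W_0^{1,1}$, so \eqref{eq:lambda} follows by
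density.
\end{proof}

\begin{remark}[Regularity]\label{rem:bv}
Estimate \eqref{eq:bound} is stronger than the theorem requires. The space
$H_0^1$ is dense in $\{v\in X:v(0)=0\}$. By the Riesz representation theorem,
$\lambda$ and $\nu:=m-\alpha\lambda$ are therefore given by finite
$\R^n$-valued Borel measures on $(0,T]$. Fubini's theorem turns
\eqref{eq:defxi} into
\begin{equation}\label{eq:bv}
\xi(t)=\nu((t,T])\quad\text{for a.e.\ }t\in(0,T).
\end{equation}
In particular, $\xi$ has a representative of bounded variation.
\end{remark}

If $\kappa$ and $j$ are constant, Step~1 can be made more precise.

\begin{proposition}[cf.\ {\cite[Prop.~3.10]{betz}}]\label{prop:const}
In the setting of Theorem~\ref{thm:main}, let $\kappa$ and $j$ be constant, and
put $d:=\bar q(T)-q_d$. For each $i$ there is a nonnegative measure $\mu^i$ on
$(0,T]$ of mass at most one such that
\[
\lambda^i=\frac{d^i}{\alpha}\,\mu^i,\qquad
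\xi^i(t)=d^i\big(1-\mu^i((t,T])\big)\quad\text{for a.e.\ }t\in(0,T).
\]
In particular, $\xi^i$ lies between $0$ and $d^i$ a.e., the measure
$d^i\lambda^i$ is nonnegative, and $\xi^i$ and $\lambda^i$ vanish if $d^i=0$.
\end{proposition}

\begin{proof}
Now $m(h)=d\cdot h(T)$. Let $v\in H_0^1(0,T)$ and $q_s:=M(\bar u+sve_i)$. Only
the $i$-th component of the state changes, and since $\min v\le0\le\max v$,
\[
s\min v\le\alpha\big(q_s^i(T)-\bar q^i(T)\big)\le s\max v.
\]
Hence \eqref{eq:basic} gives $\alpha\dual{\lambda^i}{v}\le\max(d^iv)$. If
$d^i=0$, then $\lambda^i=0$, and we set $\mu^i:=0$. Otherwise the measure
$\mu^i:=\alpha\lambda^i/d^i$ satisfies $\int v\,d\mu^i\le\max v$ for all
$v\in H_0^1(0,T)$, and by density for all continuous $v$ with $v(0)=0$. Testing
with $v\le0$ shows that $\mu^i\ge0$, and testing with $0\le v\le1$ bounds its
mass by one. The formula for $\xi^i$ is \eqref{eq:bv} with
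$\nu^i=d^i(\delta_T-\mu^i)$, where $\delta_T$ is the Dirac measure at $T$.
\end{proof}

\begin{remark}
The corresponding statement in \cite{betz} speaks of affine $\kappa$ and $j$,
while its proof uses $\kappa'=j'=0$. For $\kappa$ this makes no difference,
because a nonnegative affine function on $\R$ is constant. For $j$ it does. Let
$n=1$, $\kappa=0$, $q_d=0$ and $j(q)=\int_0^Tq\,dt$. All states are
nonnegative, so $\bar\ell=\bar q=0$ is optimal and $d=0$. However,
\eqref{eq:os} gives $\lambda=0$ and $\xi(t)=T-t\neq0$.
\end{remark}

\section{Comparison with the formal optimality conditions}\label{sec:4}
For $n=1$, a formal Lagrangian calculation in \cite[Sec.~4]{betz} leads to the
adjoint equation, the gradient equation and the pointwise relations
\begin{subequations}
\begin{align}
\dot{\bar q}(t)>0,\ \bar z(t)=0&\quad\Longrightarrow\quad\xi(t)=0,
\label{eq:f1}\\
\dot{\bar q}(t)=0,\ \bar z(t)<0&\quad\Longrightarrow\quad\lambda(t)=0,
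\label{eq:f2}\\
\dot{\bar q}(t)=0,\ \bar z(t)=0&\quad\Longrightarrow\quad\xi(t)\ge0,\
\lambda(t)\ge0.\label{eq:f3}
\end{align}
\end{subequations}
Conditions \eqref{eq:xi} and \eqref{eq:lambda} are the rigorous forms of
\eqref{eq:f1} and \eqref{eq:f2}. The signs in \eqref{eq:f3} are obtained in
\cite{betz} in the setting of Proposition~\ref{prop:const}, provided that
$\bar q(T)\ge q_d$. Inequality \eqref{eq:vi} gives them in general, if the
condition on $\lambda$ is expressed through test functions.

\begin{proposition}[Sign conditions]\label{prop:sign}
In the setting of Theorem~\ref{thm:main}, we have for $i=1,\dots,n$
\begin{gather*}
\xi^i\ge0\quad\text{a.e.\ on }\{\bar z^i=0\},\\
\dual{\lambda^i}{v}\ge0\quad\text{for all }v\in H_0^1(0,T)\text{ with }
v\ge0\text{ and }v\,\dot{\bar q}^i=0\text{ a.e.}
\end{gather*}
\end{proposition}

\begin{proof}
Let $\chi_E$ be the characteristic function of $E:=\{\bar z^i=0,\ \xi^i<0\}$.
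The variation $h:=e_i\int_0^\cdot\chi_E\,d\tau$, $w:=0$ preserves
\eqref{eq:compl} for all $s>0$. So \eqref{eq:vi} gives $\int_E\xi^i\,dt\ge0$,
and $E$ is a null set. For $v$ as stated, the variation $h:=0$, $w:=-ve_i$ also
preserves \eqref{eq:compl}, and \eqref{eq:vi} gives the second claim.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} and Proposition~\ref{prop:sign} together have the sign
pattern that is called strong stationarity in finite dimensions \cite{ss}. We
assert these conditions as necessary ones only. We do not claim that they are
equivalent to Bouligand stationarity; for the stop operator, the system with
that property in \cite{bc} also contains conditions on one-sided limits of the
adjoint state.
\end{remark}

\begin{thebibliography}{99}

\bibitem{aco}
R.~Alessi, V.~Crismale, and G.~Orlando,
\emph{Fatigue effects in elastic materials with variational damage models: a
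vanishing viscosity approach},
J. Nonlinear Sci., 29 (2019), pp.~1041--1094.

\bibitem{ao}
R.~F. Anderson and S.~Orey,
\emph{Small random perturbation of dynamical systems with reflecting boundary},
Nagoya Math. J., 60 (1976), pp.~189--216.

\bibitem{betz-ris}
L.~Betz,
\emph{Existence and uniqueness of solutions to rate-independent systems with
history variable},
arXiv:2306.09081, 2023.

\bibitem{betz}
L.~Betz,
\emph{Optimality conditions for the control of a rate independent system with
history variable},
arXiv:2312.11221, 2023.

\bibitem{betz-visc}
L.~Betz,
\emph{Strong stationarity for the control of viscous history-dependent
evolutionary VIs arising in applications},
arXiv:2302.14385, 2023.

\bibitem{bc}
M.~Brokate and C.~Christof,
\emph{Strong stationarity conditions for optimal control problems governed by a
rate-independent evolution variational inequality},
arXiv:2205.01196, 2022.

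\bibitem{bk13}
M.~Brokate and P.~Krej\v{c}\'{\i},
\emph{Optimal control of ODE systems involving a rate independent variational
inequality},
Discrete Contin. Dyn. Syst. Ser. B, 18 (2013), pp.~331--348.

\bibitem{bk15}
M.~Brokate and P.~Krej\v{c}\'{\i},
\emph{Weak differentiability of scalar hysteresis operators},
Discrete Contin. Dyn. Syst., 35 (2015), pp.~2405--2421.

\bibitem{mignot}
F.~Mignot,
\emph{Contr\^ole dans les in\'equations variationelles elliptiques},
J. Funct. Anal., 22 (1976), pp.~130--185.

\bibitem{ss}
H.~Scheel and S.~Scholtes,
\emph{Mathematical programs with complementarity constraints: stationarity,
optimality, and sensitivity},
Math. Oper. Res., 25 (2000), pp.~1--22.

\bibitem{sko}
A.~V. Skorokhod,
\emph{Stochastic equations for diffusion processes in a bounded region},
Theory Probab. Appl., 6 (1961), pp.~264--274.

\bibitem{sww}
U.~Stefanelli, D.~Wachsmuth, and G.~Wachsmuth,
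\emph{Optimal control of a rate-independent evolution equation via viscous
regularization},
arXiv:1607.00809, 2016.

\bibitem{w15}
G.~Wachsmuth,
\emph{Mathematical programs with complementarity constraints in Banach spaces},
J. Optim. Theory Appl., 166 (2015), pp.~480--507.

\bibitem{w16}
G.~Wachsmuth,
\emph{Optimal control of quasistatic plasticity with linear kinematic hardening
III: optimality conditions},
Z. Anal. Anwend., 35 (2016), pp.~81--118.

\end{thebibliography}
\end{document}
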